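# What Outages Reveal: The Device Ceiling of Digital Federated Edge Learning under Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In digital *federated edge learning* (FEEL), the number of packets decoded per slot stays bounded as devices become dense. Decoding failures, however, depend on the sum of all received powers, so they can carry an aggregate of the data. We determine how much this is worth for estimating the mean of $n$ i.i.d. bounded local gradients of dimension $S$ in $T$ slots. The receiver outputs only the packets whose signal-to-interference-plus-noise ratio reaches a threshold $\theta$. Fading is Nakagami-$m$, independent across devices and slots, and unknown to the devices. For every interactive protocol, the worst-case mean squared error per coordinate is at least a constant times $1/K$, where
$$K=\min\Big\{n,\ T\big(1+\tfrac1\theta\big)\Big(1+m\min\Big\{1,\frac{\log(e+T/S)}{S}\Big\}\Big)\Big\}.$$
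With unconstrained power and per-slot feedback, this order is attained for all $T$ under Rayleigh fading, and for general $m$ once $T/S$ exceeds a polylogarithmic threshold. For finite $m$, the effective number of devices therefore has a ceiling that does not depend on density. The ceiling disappears if Rayleigh gains stay constant over $S$ stretches of $C\log(2n)$ slots. The converse rests on an exact simulation of the channel in which only $O(m(1+1/\theta))$ devices speak per slot.

## I. Introduction

FEEL trains a model by aggregating gradients that devices upload over a wireless channel. Lin, Li, Lau, Gong and Huang [1] studied it in a cellular network with Poisson-distributed devices and Rayleigh fading. For digital transmission at fixed power, they found that the expected number of successful devices saturates as the density grows, and with it their convergence bound. Analog over-the-air aggregation showed no such limit.

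Is this ceiling a property of the digital receiver, or only of the protocol analyzed in [1]? At most $1+1/\theta$ packets can reach the threshold in one slot, but this count does not settle the question. Suppose that a crowd of devices encodes gradients in its transmit powers while one further device sends a probe packet. The probe is decoded only if the crowd's total power is small enough. Its outage is thus a measurement of a sum over arbitrarily many devices.

Existing converses do not limit such measurements independently of density. Comparisons of digital and analog FEEL such as [2] analyze particular schemes. Lee, Barnes and Özgür [3] prove minimax bounds for error-free bit pipes and for non-interactive coding over multiple-access channels, and both bounds vanish as $n$ grows. Bounds for interactive blackboard protocols [4], [5] use the fact that the likelihood of a transcript factorizes over devices. The likelihood of an outage pattern does not factorize.

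Several ingredients of our protocols are known. Halldórsson and Tonoyan [6] extract information from non-reception in the non-fading interference model. Goldenbaum and Stańczak [7] encode values in transmit powers for a receiver that measures energy. Adaptive thresholds are standard in one-bit mean estimation [8]. To our knowledge, the minimax error attainable from decoding outcomes under fading has not been determined before. The findings are as follows.

- **A ceiling for all protocols.** Under independent Nakagami-$m$ fading, no use of data-dependent power, scheduling or feedback gives a worst-case error of smaller order than $1/K$ (Theorem 1). For Rayleigh fading, the optimal order is that of simply polling the devices.
- **Attaining the ceiling.** With unconstrained power and enough slots, a protocol that counts decoded probes attains order $1/K$ (Theorem 2). In fixed dimension, the ceiling is proportional to $m$. A slot can therefore be worth far more devices than it can decode.
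- **Effect of mobility.** If Rayleigh gains stay constant over $S$ stretches of $C\log(2n)$ slots, the centralized error order $1/n$ is attained with unconstrained power and no channel knowledge (Theorem 3).

Section II introduces the models. Sections III and IV give the converse and the protocols, and Section V concludes. The main proofs are in the appendices.

## II. Models and Metrics

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $\asymp$ means equality up to such constants.

### A. Network Topology Model

As in [1], devices form a Poisson point process and FEEL runs in a typical cell. The cell contains a Poisson number $n$ of devices, with mean $\bar n$ proportional to the density. We condition on $n$ and on the path losses, which are known to the devices and the *base station* (BS).

Noise and inter-cell interference have total power $W_t<\infty$ in slot $t$. The process $(W_t)$ has an arbitrary known law. It is independent of the cell's data and fading and does not react to the protocol.

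### B. Federated Learning Model

Device $i$ holds a vector $z_i\in[-1,1]^S$, which stays fixed throughout. The $z_i$ are i.i.d. from an unknown distribution $P$ with mean $\mu$, and the BS must estimate $\mu$.

This is the aggregation step of FEEL when $z_i$ is a local gradient. It is also the complete learning task with loss $F(w)=\frac12\mathsf E\|w-z\|^2$, for which $\|\nabla F(w)\|^2=\|w-\mu\|^2$. By convexity, a lower bound for estimating $\mu$ also bounds the round-averaged squared gradient norm that [1] uses as its convergence criterion.

### C. Uplink Transmission Model

A *slot* is one use of one sub-carrier for one packet. In each slot, device $i$ chooses a packet and a mean received power $p_i\ge0$. Both may depend on $z_i$, on private and public randomness, and on the history. The received power is $X_i=p_iG_i$.

The gains $G_i$ are Gamma distributed with mean $1$ and shape $m\ge1$. They are independent across devices and slots, and are not known in advance. The case $m=1$ is Rayleigh fading, and $m=\infty$ means $G_i=1$. An *active* device, meaning one with $p_i>0$, is decoded if and only if $X_i\ge\theta(\sum_{j\ne i}X_j+W)$. Equivalently,
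$$X_i\ge\tau\Big(\sum_jX_j+W\Big),\qquad \tau=\frac{\theta}{1+\theta}.\tag{1}$$

The BS observes the identities and packets of the decoded devices, and broadcasts them after every slot. These observations form the *history*. As in the digital receiver of [1], there is no energy measurement and no interference cancellation. Power is unconstrained. The converse allows packets of any length, while our protocols need at most $S$ data bits per packet.

**Lemma 1 (Emulation).** *A protocol for shape $m$ can be emulated on a channel with any shape $m'>m$.*

*Proof.* For finite $m'$, each device multiplies its power by $m'/m$ times an independent $\mathrm{Beta}(m,m'-m)$ variable. Its effective gain then has shape $m$ and mean $1$. For $m'=\infty$, the device draws the gain itself. ∎

### D. Learning Performance Metrics

The minimax error in $T$ slots is
$$\mathcal R(n,T)=\inf_{\text{protocols}}\ \sup_P\ \frac1S\,\mathsf E\|\hat\mu-\mu\|^2 .$$
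Its reciprocal measures the effective number of devices. A cell *fails* at accuracy $\varepsilon_0$ if $\mathcal R(n,T)>\varepsilon_0$. Following [1], spatial performance is the probability that the typical cell fails. We write
$$k=\lceil1+1/\theta\rceil,\qquad L=\log(e+T/S),$$
$$K_\infty=Tk\big(1+m\min\{1,L/S\}\big),\qquad K=\min\{n,K_\infty\}.$$
This $K$ is within a factor of two of the expression in the abstract.

## III. Convergence Limit for All Digital Protocols

### A. Exact Simulation of a Slot

Let $m$ be an integer, and fix the mean powers and $W$. Consider the following procedure.

1. **Ranking.** Each active device draws a Poisson process of rate $m/p_i$ on $[0,\infty)$ and takes $X_i$ to be its $m$-th point. Silent devices have $X_i=0$. The *leaders* are the $k$ active devices with the largest $X_i$, or all active devices if there are fewer than $k$. Let $u$ be the $k$-th largest $X_i$, with $u=0$ if fewer than $k$ are active. Put $\mathcal A=\{i:X_i>u\}$. For $i\in\mathcal A$, let $m_i$ count how many of its first $m$ points exceed $u$. Put $r=\sum_{i\in\mathcal A}m_i\le km$.
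2. **Clocks.** Each device with $0<X_j<u$ runs a Poisson clock of rate $X_j$. The BS runs one of rate $(k-1/\tau)u+W\ge0$. Let $V$ be the time of the $r$-th ring overall, with $V=\infty$ if all rates vanish.
3. **Decision.** The BS draws $(B_i)_{i\in\mathcal A}$ from the Dirichlet law with parameters $(m_i)$, and sets $\beta_i=p_iB_i/m$. It declares $i\in\mathcal A$ decoded if and only if
$$\beta_i-\tau\sum_{j\in\mathcal A}\beta_j\ge\tau/V.$$

If $\mathcal A$ is empty, nothing is decoded and we set $V=0$.

**Lemma 2 (Exact Simulation).** *The set declared decoded has the same law as the set decoded under (1).*

*Proof.* See Appendix A.

The decision uses only the leaders and the ring time $V$. The remaining devices, however numerous, contribute at most $km$ rings. The variable $V$ is a Gamma variable divided by a total mass, as is the latent variable that decouples normalized random measures in [9]. The ranking step is what brings the threshold rule (1) into a form where this idea applies.

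### B. Converse Analysis

We use the standard device of taking $P$ uniform on a random finite set. Draw $\xi_1,\dots,\xi_J$ independently and uniformly from $\{\pm1\}^S$. Give each device an independent uniform label $a(i)\in\{1,\dots,J\}$, and set $z_i=\xi_{a(i)}$. Given the $\xi_a$, the data are i.i.d. with mean $\mu=J^{-1}\sum_a\xi_a$.

Run any protocol on the simulated channel. By Lemma 2, the joint law of the data and the history is unchanged. Condition on the labels, on $(W_t)$, and on all public and BS randomness.

The devices with label $a$ form *group* $a$. Let $\omega_a$ consist of $\xi_a$ and all private randomness of this group. This includes the unit-rate Poisson processes from which its rankings and clocks are obtained by scaling. The $\omega_a$ are independent. We *open* a set $\mathcal O$ of groups by one of two rules.

- **Rule I.** Open every group that, in some slot, contains a leader or produces the $r$-th ring. Then $|\mathcal O|\le T(k+1)$.
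- **Rule II.** Open every group that, in some slot, contains a leader or rings by time $V$. Then $|\mathcal O|\le T(k+km)$.

For $a\notin\mathcal O$, let $N_{a,t}$ count the rings of group $a$ up to time $V$ in slot $t$. Under Rule II these counts vanish. The *record* is $Y=(\mathcal O,\omega_{\mathcal O},N)$.

**Lemma 3 (Independence of Groups).** *Under either rule, the history is a function of $Y$. Given $Y$, the unopened $\omega_a$ are independent, and each has its prior law conditioned on an event $E_a$ determined by $Y$. Moreover, at almost every realized value $(O,\omega_O,\nu)$ of $Y$,*
$$\Pr(\mathcal O=O,\,N=\nu\mid\omega_O)=\prod_{a\notin O}\Pr(E_a).\tag{2}$$

*Proof.* See Appendix B.

**Theorem 1 (Device Ceiling).** *In the model of Section II, for all $n,T,S\ge1$, $\theta>0$ and $1\le m\le\infty$,*
$$\mathcal R(n,T)\ge c/K.$$

*Proof.* See Appendix C.

**Remark 1 (Scope).** Restricting the protocols can only increase the error. Theorem 1 therefore also holds under power constraints, or with feedback only once per round of several sub-carriers. It also covers devices that enter and leave the cell independently of their data. One takes $n$ to be the total number of visitors and sets $p_i=0$ for absent devices.

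## IV. Protocols Attaining the Limit

### A. Independent Fading

Put $h=1+\lfloor1/(2\theta)\rfloor$, so that $k/4\le h\le k$ and $\theta(h-1)\le1/2$. Let $h'\le h$ *probes* transmit at unit mean power, and let $\phi$ be the fraction of them that are decoded.

In a *weighing slot*, $h$ probes transmit together with a disjoint crowd of $n'$ devices. Each crowd member uses mean power $x_0/(\theta y)$, where $x_0=1-\theta(h-1)$ and $y>0$ is a guess of $n'$.

**Lemma 4 (Probe Response).** *Let $W=0$ and $1\le m<\infty$.*

*(a) Without a crowd, $\mathsf E\phi\ge c$ and $\operatorname{Var}\phi\le C/h'$.*

*(b) There are numbers $\psi_0$ and $\gamma\asymp\sqrt m$, depending only on $\theta$ and $m$, with the following property. In a weighing slot with $n'\ge k$ and $\eta=n'/y-1\in[-1,1]$,*
$$|\mathsf E\phi-\psi_0+\gamma\eta|\le C\big(m\eta^2+1/n'\big),\qquad\operatorname{Var}\phi\le C/k.$$

*Proof.* See Appendix D.

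One weighing slot thus measures the size of a crowd with relative variance of order $1/(km)$, once the guess is close. The protocol uses such slots to estimate the histogram of sign patterns in short blocks of coordinates.

**Theorem 2 (Minimax Error).** *In the model of Section II, $\mathcal R(n,T)\le C/\min\{n,Tk\}$ always holds. There is an absolute constant $C_0$ such that*
$$\mathcal R(n,T)\asymp1/K$$
*whenever $m=1$, or $n\le Tk$, or*
$$T\ge C_0\,S\log^5\big(2\min\{n,km\}\big).\tag{3}$$

*Proof.* See Appendix E.

**Corollary 1 (Spatial Convergence).** *Let $m<\infty$. If $\varepsilon_0<c/K_\infty$, every non-empty cell fails, whatever the density. Conversely, suppose that $m=1$ or $T\ge C_0S\log^5(2km)$. If $\varepsilon_0\ge C/K_\infty$ and $\bar n\ge2C/\varepsilon_0$, the typical cell fails with probability at most $e^{-\bar n/8}$.*

*Proof.* The first claim is Theorem 1. For the second, Theorem 2 shows that failure requires $n<C/\varepsilon_0\le\bar n/2$. The Poisson Chernoff bound finishes the proof. ∎

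**Remark 2 (Effects of Network Parameters).** Under the conditions of Theorem 2, the parameters act as follows.

- *(Device density)* Density helps until $n$ reaches $K_\infty$. After that, it improves the error by at most a constant factor.
- *(Threshold)* Under Rayleigh fading, a slot is worth at most order $1+1/\theta$ devices, and this is attained in dense cells. The uncoordinated protocol of [1] has a ceiling of order $\theta^{-2/\alpha}$ per slot, where $\alpha>2$ is the path-loss exponent. Coordination raises the ceiling but cannot remove it.
- *(Fading and dimension)* Outages add a term $m\min\{1,L/S\}$ to the value of polling. This term dominates when the channel is hard enough relative to the model size.

**Remark 3 (Fading Versus No Fading).** Dams, Hoefer and Kesselheim [10] transfer link-scheduling algorithms from the non-fading model to Rayleigh fading at a loss of only $O(\log^*n)$. Averaging behaves very differently. For fixed $S$ and $\theta$, error $O(1/n)$ takes $O(\log^5n)$ slots without fading and $\Theta(n)$ slots with independent Rayleigh fading.

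### B. Low Mobility

In the low-mobility case of [1], the set of successful devices is the same in every round. This suggests dropping the independence of the gains over time.

**Theorem 3 (Slow Fading).** *Modify Section II as follows. The gains are Rayleigh, independent across devices and of the data, and unknown to everyone. The $T$ slots contain $S$ known disjoint stretches, each of at least $C\log(2n)$ slots, within which the gains are constant. Then $\mathcal R(n,T)\asymp1/n$.*

*Proof.* See Appendix F.

For the protocol of [1], mobility improves learning. For optimal protocols in a dense cell, it is the renewal of the fading that creates the ceiling.

## V. Concluding Remarks

The saturation found in [1] is a property of the threshold receiver under independent fading, and holds for every protocol. For bounded i.i.d. gradients and unconstrained power, Theorems 1 and 2 give its order in all five parameters $n,T,S,\theta,m$ under condition (3), and for all $T$ under Rayleigh fading.

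We have not determined the error for large $m$ when (3) fails, or for coherence times between one slot and order $\log n$. Achievability under a power budget and receivers with interference cancellation also remain open. The upper bounds concern a single aggregation, or equivalently the quadratic task, rather than a full non-convex training run.

## Appendix A: Proof of Lemma 2

The $X_i$ of Step 1 have the law of the true received powers. We apply (1) to them, ignoring ties, which have probability zero. We may assume that $\mathcal A$ is non-empty.

For $i\in\mathcal A$, write $X_i=u+D_i$. If $u>0$, then $|\mathcal A|=k-1\ge1$ and exactly one device has power $u$. Whether or not $u>0$,
$$\sum_jX_j+W=ku+\sum_{j\in\mathcal A}D_j+\sum_{j:X_j<u}X_j+W.$$
Since $\tau k\ge1$, no device outside $\mathcal A$ is decoded. A device $i\in\mathcal A$ is decoded if and only if
$$D_i-\tau\sum_{j\in\mathcal A}D_j\ge\tau\Lambda,\qquad\Lambda=(k-1/\tau)u+W+\sum_{j:X_j<u}X_j.\tag{4}$$
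Note that $\Lambda$ is the total clock rate in Step 2.

Regard the axis $[0,\infty)$ as time. Then $u$ is the first time at which at most $k-1$ active devices have fewer than $m$ points, so it is a stopping time. The past up to $u$ determines $\mathcal A$, $(m_i)$ and $\Lambda$. By the strong Markov property, given this past, the variables $mD_i/p_i$ for $i\in\mathcal A$ are independent $\mathrm{Gamma}(m_i,1)$.

Their sum $\Gamma$ is $\mathrm{Gamma}(r,1)$ and is independent of their proportions, which are $\mathrm{Dirichlet}((m_i))$. Hence $(D_i)$ has the conditional law of $(\beta_i\Gamma)$, and (4) becomes
$$\beta_i-\tau\sum_{j\in\mathcal A}\beta_j\ge\tau\Lambda/\Gamma.$$
Finally, $\Gamma/\Lambda$ has the law of the $r$-th point of a Poisson process of rate $\Lambda$. This is the law of $V$. ∎

## Appendix B: Proof of Lemma 3

Fix a set $O$, a value of $\omega_O$, and an array $\nu$ of counts. Under Rule II, take $\nu=0$. Replay the slots in order, using only the groups in $O$, as follows.

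In slot $t$, compute the powers of their devices from the history replayed so far. Find the leaders, $u_t$, $\mathcal A_t$ and $r_t$ among these devices. If $\mathcal A_t$ is empty, put $V_t=0$. Otherwise, let $V_t$ be the time of ring number $r_t-\sum_{a\notin O}\nu_{a,t}$ among the clocks of the BS and of the groups in $O$. Apply Step 3. Decoded devices are leaders, so their packets are available.

Call $(O,\omega_O,\nu)$ *consistent* if all these ring numbers are positive and every group in $O$ meets the opening rule during the replay.

For $a\notin O$, feed the replayed history to group $a$. Let $E_a$ be the event that, in every slot $t$:

- each of its devices is silent or has $X_{i,t}<u_t$;
- its clocks ring exactly $\nu_{a,t}$ times up to time $V_t$.

For fixed $(O,\omega_O,\nu)$, this event depends only on $\omega_a$. We claim that, up to a null set,
$$\{\mathcal O=O,\ N=\nu\}=\{(O,\omega_O,\nu)\text{ is consistent}\}\cap\bigcap_{a\notin O}E_a.\tag{5}$$

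Suppose the left side holds. In every slot, all leaders and the $r$-th ring, if there is one, belong to $O$ or to the BS. By induction on $t$, the replay is the true run, and the right side follows.

Suppose the right side holds, and that the two histories agree before slot $t$. The first condition in the events $E_a$ shows that the true leaders, $u_t$ and $r_t$ are those of the replay. The second shows that the true $r_t$-th ring occurs at $V_t$. If $V_t=\infty$, the second condition almost surely forces all remaining clock rates to vanish, so the true value is also $\infty$. The histories therefore agree after slot $t$. By induction the runs coincide, exactly the groups in $O$ are opened, and $N=\nu$.

This proves (5) and shows that $Y$ determines the history. There are finitely many pairs $(O,\nu)$, and the $\omega_a$ are independent. Fubini's theorem applied to (5) gives the conditional law and (2). ∎

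## Appendix C: Proof of Theorem 1

First take $J=2n$. At least $n$ of the $\xi_a$ are held by no device, so they are independent of the history. The Bayes error per coordinate is therefore at least $n/J^2=1/(4n)$. This holds for any channel.

It remains to prove $\mathcal R\ge c/K_\infty$ for finite $m$. By Lemma 1, we may round $m$ up to an integer, which at most doubles $K_\infty$. Put $M_a=\mathsf E[\xi_a\mid Y]$. By Lemma 3, every estimator satisfies
$$\frac1S\,\mathsf E\|\hat\mu-\mu\|^2\ge\frac1{SJ^2}\sum_{a=1}^J\big(S-\mathsf E\|M_a\|^2\big).\tag{6}$$

For an opened group, $\|M_a\|^2=S$. For an unopened group we use the level-one inequality [11], whose proof is short. If $v=\mathsf E[\xi_a\mid E_a]$, then
$$e^{\|v\|^2}\le\mathsf E[e^{v\cdot\xi_a}\mid E_a]\le e^{\|v\|^2/2}/\Pr(E_a).$$
Hence $\|M_a\|^2\le2\log(1/\Pr(E_a))$.

Write $\pi_{O,\nu}(\omega_O)$ for the left side of (2). By concavity of $x\log(1/x)$,
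$$\mathsf E\sum_{a\notin\mathcal O}\|M_a\|^2\le2\sum_{O,\nu}\mathsf E\Big[\pi_{O,\nu}\log\frac1{\pi_{O,\nu}}\Big]\le2H(\mathcal O,N),$$
where $H$ denotes Shannon entropy.

Suppose $|\mathcal O|\le Q\le J$. Then $\mathcal O$ takes at most $(eJ/Q)^Q$ values. In each slot, the counts sum to at most $km$, so they take at most $\binom{J+km}{km}\le\big(e(1+J/(km))\big)^{km}$ values. Therefore
$$\frac1{SJ}\sum_a\mathsf E\|M_a\|^2\le\frac QJ+\frac{2Q}J\log\frac{eJ}Q+\frac{2Tkm}{SJ}\log\Big(e\Big(1+\frac J{km}\Big)\Big).\tag{7}$$
The last term is absent under Rule II.

Take $J=\lceil AK_\infty\rceil$ for a large absolute constant $A$.

- If $L\ge S$, use Rule II with $Q=T(k+km)=K_\infty$. Then $Q/J\le1/A$.
- If $L<S$, use Rule I with $Q=T(k+1)$, so that $Q/J\le2/A$. Put $y=SJ/(Tkm)\ge AL$. Since $J/(km)=yT/S$, the last term of (7) is at most $2(1+L+\log y)/y\le(4+2\log A)/A$.

In both cases, (7) is at most $1/2$ when $A$ is large. Then (6) is at least $1/(2J)\ge c/K_\infty$. This bound holds for all values of the conditioning variables. The worst-case error dominates the Bayes error, which completes the proof. ∎

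## Appendix D: Proof of Lemma 4

**The gain density.** With $c_m=m^me^{-m}/\Gamma(m)\asymp\sqrt m$, the density of a gain is
$$f(g)=c_m\,g^{-1}e^{-m(g-1-\log g)}=c_m\,e^{1-g}\big(ge^{1-g}\big)^{m-1}.$$
The second form gives $f\le C\sqrt m$.

Put $w=|g-1|/\max\{1,g\}$. Taylor's theorem gives $g-1-\log g\ge w^2/2$. Since $f'(g)=f(g)(m(1-g)-1)/g$, for $g\ge1/4$ we have
$$|f'(g)|\le16c_m(1+mw)e^{-mw^2/2}\le Cm.$$
Also, $g-1-\log g\le2(g-1)^2$ for $g\ge1/2$. Hence $f(g)\ge c\sqrt m$ whenever $g\ge1/2$ and $|g-1|\le m^{-1/2}$.

**Fixed interference.** Suppose the crowd's total received power is $x/\theta$. Probe 1 is decoded if and only if $G_1\ge x+U$, where $U=\theta\sum_{j=2}^{h'}G_j$. Put $\psi(x)=\Pr(G_1\ge x+U)$.

We have $\mathsf EU\le1/2$. By the Paley–Zygmund and Markov inequalities,
$$\psi(0)\ge\Pr(G_1\ge3/4)\Pr(U\le3/4)\ge1/96.$$

For $h'\ge2$, condition on $U'=\theta\sum_{j=3}^{h'}G_j$. The success of probe 1 is increasing in $(G_1,-G_2)$, and that of probe 2 is decreasing. Harris's inequality [12] states that an increasing and a decreasing event of independent variables are negatively correlated, so the conditional covariance is nonpositive.

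The common conditional success probability is a $C\sqrt m$-Lipschitz function of $U'$. The unconditional covariance is therefore at most $Cm\operatorname{Var}U'\le C\theta^2(h'-1)\le C/h'$. Thus $\operatorname{Var}\phi\le C/h'$ for each fixed $x\ge0$. This proves (a).

**Weighing.** Now let $h'=h$. Then $x_0\in[1/2,1]$, and $x_0+U$ has mean $1$ and variance at most $1/(4m)$. By Chebyshev's inequality and the bounds on $f$,
$$-\psi'(x_0)=\mathsf Ef(x_0+U)\asymp\sqrt m.$$
Put $\psi_0=\psi(x_0)$ and $\gamma=-x_0\psi'(x_0)$. For all $x\ge0$,
$$|\psi(x)-\psi_0-\psi'(x_0)(x-x_0)|\le Cm(x-x_0)^2.\tag{8}$$
For $x\ge1/4$, this follows from the bound on $f'$. For $x<1/4$, the left side is at most $C\sqrt m$, while $|x-x_0|\ge1/4$.

In a weighing slot, $x$ is random and independent of the probes' gains. It has mean $x_0(1+\eta)$ and variance at most $4/(mn')$. Taking expectations in (8) gives the bound on $\mathsf E\phi$. Since $\psi$ is $C\sqrt m$-Lipschitz,
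$$\operatorname{Var}\phi\le C/h+C/n'\le C/k.\qquad∎$$

## Appendix E: Proof of Theorem 2

The lower bound is Theorem 1. For the upper bounds, each device first rounds every coordinate of $z_i$ at random to $\pm1$, preserving its mean. The rounded vectors are i.i.d. with mean $\mu$ and variance at most $1$ per coordinate. All estimates are clipped to $[-1,1]$.

By Lemma 1, we may assume $m<\infty$ in each construction. It also suffices to treat $W=0$. Indeed, each protocol below uses finitely many power vectors, and equality in (1) has probability zero. As all powers are scaled up, the law of the history converges in total variation to its law for $W=0$, uniformly in $P$.

### 1) Polling

In each of $\min\{T,\lfloor n/h'\rfloor\}$ slots, schedule $h'=\min\{h,n\}$ new devices as probes carrying their rounded vectors. The number scheduled is $n_0\ge c\min\{n,Tk\}$.

By Lemma 4(a), the number $Z$ decoded has mean at least $cn_0$ and variance at most $Cn_0$. It is independent of the data. Average the decoded vectors, or output $0$ if there are none. The error per coordinate is at most
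$$2/\mathsf EZ+\Pr(Z<\mathsf EZ/2)\le C/n_0.$$
This proves the first claim and settles the cases $m=1$ and $n\le Tk$.

### 2) Blocks and crowds

Assume $n>Tk$ and (3). If $m>n$, use Lemma 1 to replace $m$ by $n$. This leaves (3) unchanged, and $K$ remains $n$ because $T\ge S$. Thus $k,m\le n$. Put
$$q=\lfloor T/S\rfloor,\qquad b=\min\{S,\lfloor\tfrac1{10}\log_2q\rfloor\},\qquad s=\lfloor qb/2\rfloor,\qquad\rho=\log(kmq).$$

We have $km\le\min\{n,km\}^2$. By taking $C_0$ large, we can therefore make $q$ as large, and $\rho/q^{1/5}$ as small, as any required absolute constant. In particular,
$$b\ge1,\qquad q/3\le s\le\min\{T,q^2\},\qquad s\ge cT\min\{1,L/S\}.$$

Split the coordinates into $\lceil S/b\rceil$ blocks of length $b$, padding the last block with dummy coordinates. Give each block $s$ slots, which uses at most $T$ in total. Fix one block.

Let $n_1=\lceil n/2\rceil$ devices be *data devices*. Each joins the crowd indexed by its rounded pattern $v\in\{\pm1\}^b$. From the other devices, assign $d=\lfloor\lfloor n/2\rfloor2^{-b}\rfloor$ to every crowd in advance. Since $n\ge ks$ and $2^b\le q^{1/10}$,
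$$d\ge n2^{-b-3}\ge k\sqrt s.$$

The crowd sizes satisfy $n_v\ge d$ and $\sum_vn_v\le n$. Because $\sum_vv=0$, the vector $n_1^{-1}\sum_vn_vv$ is the average of the data devices' patterns. Its error per coordinate is at most $2/n$. We now condition on the patterns and estimate each $n_v$. When crowd $v$ is weighed, preassigned members of crowd $-v$ serve as probes.

### 3) Coarse search

Put $\varepsilon=m^{-1/2}(ks)^{-1/4}$. Suppose first that $\log(n_v/y)=\pm\varepsilon$. The remainder in Lemma 4(b) is at most $C(ks)^{-1/2}$, while $\gamma|\eta|\ge c(ks)^{-1/4}$. For large $s$, it follows that $\psi_0-\mathsf E\phi$ has the sign of $n_v-y$ and magnitude at least $c(ks)^{-1/4}$.

Average $\phi$ over $\lceil C\sqrt s\rceil$ slots and compare the result with $\psi_0$. By Chebyshev's inequality, this finds the sign of $n_v-y$ with probability at least $3/4$. For every realization of the gains, $\phi$ is nondecreasing in $y$. The same guarantee therefore holds whenever $|\log(n_v/y)|\ge\varepsilon$. A majority over $O(\rho)$ repetitions reduces the error probability to $(kmq)^{-5}$.

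Start from the interval $[\log d,\log n]$, which contains $\log n_v$. Test at its midpoint, and keep the indicated half extended by $\varepsilon$ past the midpoint. After $O(\rho)$ steps, the length is at most $3\varepsilon$. Let $\log y_v$ be the final midpoint.

Over all patterns, the number of slots used is at most
$$C2^b\rho^2\sqrt s\le s/4.$$
There are at most $q$ tests. Except on an event of probability at most $1/(kms)$, every $v$ therefore satisfies
$$|n_v/y_v-1|\le3\varepsilon\le1/2.\tag{9}$$

### 4) Refinement

Put $y_\Sigma=\sum_vy_v$. Weigh crowd $v$ with guess $y_v$ in $s_v=\lceil sy_v/(2y_\Sigma)\rceil$ new slots. This takes at most $s/2+2^b\le3s/4$ slots. With $\bar\phi_v$ the average response, set
$$\hat n_v=y_v\big(1+(\psi_0-\bar\phi_v)/\gamma\big).$$

Condition on an outcome of the search that satisfies (9). Then $y_\Sigma\le2n$, and the $\hat n_v$ are independent. Lemma 4(b) gives
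$$|\mathsf E\hat n_v-n_v|\le\frac{Cy_v}{\sqrt m}\Big(m\varepsilon^2+\frac1d\Big)\le\frac{Cy_v}{\sqrt{kms}},\qquad\operatorname{Var}\hat n_v\le\frac{Cy_v^2}{kms_v}\le\frac{Cy_vy_\Sigma}{kms}.$$
Summing the biases and the variances, each coordinate of $\sum_v(\hat n_v-n_v)v$ has second moment at most $Cn^2/(kms)$.

Output $n_1^{-1}\sum_v\hat n_vv$, clipped. Failure of (9) adds at most $4/(kms)$ to the error per coordinate. The total is at most
$$C\Big(\frac1n+\frac1{kms}\Big)\le C\Big(\frac1n+\frac1{Tkm\min\{1,L/S\}}\Big).$$
The better of this protocol and polling has error at most $C/K$. ∎

## Appendix F: Proof of Theorem 3

The lower bound $1/(4n)$ from Appendix C holds for any channel. For the upper bound, we may assume that $n$ is large and, as in Appendix E, that $W=0$. Use one stretch for each coordinate, and let $\zeta_i=\pm1$ be the rounded coordinate of device $i$.

Device 1 is a probe with mean power $y$. The other devices use mean powers $(2+\zeta_i)/\theta$ in the first half of the stretch and $1/\theta$ in the second half. In the two halves, the probe is decoded if and only if $y\ge A_1/G_1$ and $y\ge A_0/G_1$ respectively, where
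$$A_1=\sum_{i\ge2}(2+\zeta_i)G_i,\qquad A_0=\sum_{i\ge2}G_i.$$

With probability at least $1-4/n$, we have $G_1\in[1/n,n]$ and $A_0\in[1/n,n^2]$. Both ratios then lie in $[n^{-2},3n^3]$. Bisection on $\log y$ finds each of them within a factor $e^{\pm1/n}$ in $O(\log n)$ slots.

The unknown gain $G_1$ cancels in the quotient of the two estimates. This quotient minus $2$ is within $C/n$ of $\sum_{i\ge2}w_i\zeta_i$, where $w_i=G_i/A_0$. The weights are uniform on the simplex and independent of the data, so this weighted average has mean squared error at most $\mathsf E\sum_iw_i^2=2/n$. After clipping, the exceptional event adds at most $16/n$. ∎
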